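# On weighted domination in graphs of large minimum degree

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a finite graph $G$ let $\rho(G)$ be the least number such that, for all nonnegative vertex weights, some dominating set carries at most the fraction $\rho(G)$ of the total weight. Its reciprocal is the fractional domatic number. For minimum degree at least $\delta$, the classical bound is $\rho(G)\le(\ln\delta+1)/\delta$. We show that for graphs without 4-cycles the best possible bound is $(\ln\delta-\ln\ln\delta+O(1))/\delta$. The same holds if any two vertices have at most $\delta^{1-\varepsilon}$ common neighbours, with $0<\varepsilon\le1$ fixed. The upper bound comes from an efficient randomized algorithm. Without a restriction on common neighbours the term $-\ln\ln\delta$ disappears: for every large $\delta$ some bipartite graph of minimum degree at least $\delta$ has $\rho(G)\ge(\ln\delta-\ln\ln\ln\delta-6)/\delta$.

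**Keywords:** graph, weighted domination, fractional domatic number, probabilistic method.

**2020 Mathematics Subject Classification:** 05C69, 05C72, 05D40.

## 1. Introduction and Results

Let $G$ be a finite simple graph with vertex set $V$, with $n$ vertices and $e(G)$ edges. The neighbourhood and the degree of $v\in V$ are $N(v)$ and $d_v$. A set $D\subseteq V$ is *dominating* if every vertex outside $D$ has a neighbour in $D$, and $\gamma(G)$ is the least size of such a set. For a nonzero weight function $w:V\to[0,\infty)$ let $\gamma_w(G)$ be the least weight of a dominating set. By the minimax theorem,

$$\rho(G):=\max_w\frac{\gamma_w(G)}{w(V)}=\min_D\ \max_{v\in V}P(v\in D),$$

where the minimum is over all random dominating sets $D$. In particular $\gamma(G)\le\rho(G)n$. The number $1/\rho(G)$ is the *fractional domatic number* of $G$ (see [6]).

Suppose that all degrees are at least $\delta$. Choose each vertex independently with probability $x$, and add the vertices left undominated. Each vertex lies in the resulting set with probability at most $x+(1-x)^{\delta+1}$. For $x=\ln\delta/\delta$ this gives

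$$\rho(G)\le\frac{\ln\delta+1}{\delta}.\tag{1}$$

This is the standard proof [3] of the bound of Arnautov [4] and Payan [14] on $\gamma$. Harant, Pruchnewski and Voigt [10] turned the procedure into an exact optimization problem over the unit cube. Göring and Harant [9] refined it by corrections that depend on second neighbourhoods. At $x=\ln\delta/\delta$ their corrections are $O(\delta^{-2})$ per vertex. The improved bounds of [5, 7] also keep the form $(\ln\delta+O(1))n/\delta$.

The leading term of (1) is best possible, by Alon [1] and by an explicit construction of Chuet, Demaret, La and Pirot [6, Proposition 8]. We ask how much can be gained beyond the leading term by an arbitrary random procedure. The answer depends on the number of paths of length two between a pair of vertices.

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $\delta\ge2$ be an integer and let $\lambda\ge1$ satisfy $\delta\ge3\lambda\ln\delta$. If $G$ has minimum degree at least $\delta$ and any two distinct vertices have at most $\lambda$ common neighbours, then*

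$$\rho(G)\le\frac1\delta\left(\ln\delta-\ln\ln\frac{\delta}{\lambda\ln\delta}+C\right).$$

*A random dominating set that proves this bound can be generated with an expected number of $O(e(G)+\delta^2n)$ operations on real numbers.*

There is no assumption on the maximum degree. For graphs without 4-cycles we may take $\lambda=1$, and so these graphs satisfy

$$\gamma(G)\le\frac{\ln\delta-\ln\ln\delta+O(1)}{\delta}\,n.$$

As a bound on $\rho$, this case of Theorem 1 is sharp up to the additive constant, even for large girth.

**Theorem 2.** *For every sufficiently large $\delta$ and every positive integer $g$ there is a bipartite graph $G$ of minimum degree $\delta$ and girth at least $g$ with*

$$\rho(G)\ge\frac{\ln\delta-\ln\ln\delta}{\delta}.$$

Graphs of large girth thus attain the leading term of (1). They are, however, not extremal in the second term.

**Theorem 3.** *For every sufficiently large $\delta$ there is a bipartite graph $G$ of minimum degree at least $\delta$ with*

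$$\rho(G)\ge\frac{\ln\delta-\ln\ln\ln\delta-6}{\delta}.$$

Together with (1), the three theorems give the following.

**Corollary 4.** *Let $\rho_\delta$ be the supremum of $\rho(G)$ over all graphs of minimum degree at least $\delta$. For fixed $0<\varepsilon\le1$, let $\rho_{\delta,\varepsilon}$ be the supremum over those in which any two vertices have at most $\delta^{1-\varepsilon}$ common neighbours. Then, as $\delta\to\infty$,*

$$\delta\rho_{\delta,\varepsilon}=\ln\delta-\ln\ln\delta+O_\varepsilon(1)\qquad\text{and}\qquad\delta\rho_\delta=\ln\delta+O(\ln\ln\ln\delta).$$

Two questions are not settled here. The exact position of $\delta\rho_\delta-\ln\delta$ between $-\ln\ln\ln\delta-6$ and $1$ is not determined. Also, both lower bounds concern $\rho$, so we do not claim that Theorem 1 is sharp for the unweighted domination number.

The closest earlier result to Theorem 1 is due to Alon, Bollobás, Kim and Vu [2]. They found almost perfect covers in regular uniform hypergraphs with small codegrees and edge size $o(\log d)$, where $d$ is the degree. For regular graphs, their theorem applied after sampling suggests the term $-\ln\ln\delta$. The difficulty here is that the degrees are arbitrary and every single vertex must obey the bound. A vertex chosen to repair one defect must therefore remain as useful to its other neighbours as an independently sampled vertex. Reweighting by survival probabilities is familiar from the nibble method (see [8]), and so is the equalization of these probabilities (see [12]). Theorem 2 is a sparse random version of the construction in [6, Proposition 8]. A similar construction for $\delta=2$ appears in [6, Proposition 14].

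## 2. Proofs

**Proof of Theorem 1.** We write $P$ and $E$ for probability and expectation. Define $\eta$ and $a$ by

$$\eta=\frac{\lambda\ln\delta}{\delta}=e^{-25a}.$$

We need a random dominating set $D$ with $P(v\in D)\le(\ln\delta-\ln a+O(1))/\delta$ for all $v$. If $a$ is bounded, the set behind (1) suffices. So we assume that $a$ exceeds a sufficiently large absolute constant. All implied constants below are absolute.

Since $1/\delta\le\lambda/\delta\le\eta$, we have $a\le\frac1{25}\ln\delta$. Put

$$\kappa=e^{-8},\qquad T=\ln\delta-\ln a+8.$$

Then $e^{-T}=\kappa a/\delta$ and $\frac34\ln\delta\le T-2a\le T\le\ln\delta$.

Let $H=\{v\in V\mid d_v>2\delta\}$ and $L=V\setminus H$. For each $v\in L$ fix a set $A(v)\subseteq N(v)$ of size $\delta$, and put $\varphi_v=|A(v)\cap L|/\delta$. Split $L$ into

$$L_0=\{v\in L\mid a\varphi_v<4\},\qquad L_1=L\setminus L_0.$$

Each vertex has a probability budget of about $T/\delta$. A vertex of $H$ spends it on an independent sample. A vertex of $L$ keeps back $a/\delta$ for a second, adaptive stage. A vertex of $L_0$ keeps back a further $a/\delta$ in order to dominate itself.

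*The first stage.* Let $x_v$ be $T/\delta$ on $H$, $(T-a)/\delta$ on $L_1$, and $(T-2a)/\delta$ on $L_0$. Write $x(S)=\sum_{v\in S}x_v$. Let $X$ contain each $v$ independently with probability $1-e^{-x_v}$, so that $P(X\cap S=\emptyset)=e^{-x(S)}$. For distinct $u,v\in L$ we have

$$x(A(u)\cap A(v))\le\eta.\tag{2}$$

If $b\in L_0$, then $x(A(b))\ge T-2a\varphi_b\ge\ln(\delta/a)$. Since every $x_v$ is at most $\eta$, we can fix $A'(b)\subseteq A(b)$ with

$$\frac a\delta\le e^{-x(A'(b))}\le e^\eta\frac a\delta.\tag{3}$$

Define

$$Y=\{b\in L_0\mid A'(b)\cap X=\emptyset\},\qquad Y'=\{v\in H\mid N(v)\cap X=\emptyset\},$$

$$Z=\{v\in L_1\mid A(v)\cap(X\cup Y)=\emptyset\}.$$

The set $X\cup Y\cup Y'$ dominates every vertex outside $Z$.

We use Harris's inequality [11]: two increasing functions of finitely many independent Bernoulli variables have nonnegative covariance. The following consequence is of a known type (see [13]).

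**Lemma 5.** *If $\chi_1,\dots,\chi_j$ are increasing $\{0,1\}$-valued functions of independent Bernoulli variables, then*

$$0\le E\Big(\prod_i\chi_i\Big)-\prod_iE(\chi_i)\le\sum_{i<i'}\operatorname{Cov}(\chi_i,\chi_{i'}).$$

**Proof.** Both $\chi_1\cdots\chi_{j-1}$ and $\chi_1+\dots+\chi_{j-1}-\chi_1\cdots\chi_{j-1}$ are increasing. Hence

$$0\le\operatorname{Cov}(\chi_1\cdots\chi_{j-1},\chi_j)\le\sum_{i<j}\operatorname{Cov}(\chi_i,\chi_j),$$

and induction on $j$ finishes the proof. ∎

The next lemma says that $Y$ dominates the vertices of $L_1$ as well as an independent sample would. For $v\in L_1$ put $z_v=e^{-T+a\varphi_v}$.

**Lemma 6.** *If $S\subseteq L_1$ and $|S|\le3$, then $P(S\subseteq Z)=(1+O(e^{-a}))\prod_{v\in S}z_v$.*

**Proof.** Let $U=\bigcup_{v\in S}A(v)$ and $Q=U\cap L_0$. Then $|Q|\le3\delta$. For $v\in S$ the definition of $x$ gives

$$x(A(v))+\frac a\delta|A(v)\cap L_0|=T-a\varphi_v.$$

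By (2) and the bound on common neighbours,

$$x(U)+\frac a\delta|Q|=\sum_{v\in S}(T-a\varphi_v)+O(a\eta).\tag{4}$$

Let $P'$ be the probability conditioned on $X\cap U=\emptyset$. It is again a product measure. Since $Q\cap S=\emptyset$, (2) and (3) give

$$P'(b\in Y)=e^{-x(A'(b)\setminus U)}=(1+O(\eta))\frac a\delta\qquad(b\in Q).$$

For distinct $b,c\in Q$, (2) also gives $P'(b,c\in Y)\le e^\eta P'(b\in Y)P'(c\in Y)$.

So the indicators of the increasing events $b\notin Y$ have pairwise covariances $O(\eta a^2/\delta^2)$. By Lemma 5 and $1/\delta\le\eta$,

$$P'(Y\cap Q=\emptyset)=(1+O(a^2\eta))e^{-a|Q|/\delta}+O(a^2\eta)=(1+O(a^2e^{3a}\eta))e^{-a|Q|/\delta}.$$

Multiply by $P(X\cap U=\emptyset)=e^{-x(U)}$ and use (4). ∎

For $b\in L$ put

$$Z_b=\{v\in Z\mid b\in A(v)\},\qquad\Lambda_b=\sum_{v\in Z_b}e^{-a\varphi_v}.$$

Call $b$ *light* if $\Lambda_b\le3\kappa a$. Call $v\in Z$ *crowded* if more than a quarter of the vertices in $A(v)\cap L$ are not light.

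**Lemma 7.** *For $v\in L_1$, the probability that $v$ lies in $Z$ and is crowded is $O(z_v/a)$.*

**Proof.** Condition on $v\in Z$ and fix $b\in A(v)\cap L$. The set $B=\{u\in L_1\setminus\{v\}\mid b\in A(u)\}$ has at most $d_b\le2\delta$ elements. Put

$$\Lambda=\sum_{u\in B\cap Z}e^{-a\varphi_u},\qquad\mu=|B|e^{-T}\le2\kappa a.$$

By Lemma 6, the conditional mean of $\Lambda$ is $(1+O(e^{-a}))\mu$. Its conditional second moment is at most $(1+O(e^{-a}))(\mu+\mu^2)$. Hence $E((\Lambda-\mu)^2\mid v\in Z)=O(a)$.

If $b$ is not light, then $\Lambda-\mu>\kappa a-1$. By Chebyshev's inequality this has conditional probability $O(1/a)$. Now apply Markov's inequality to the fraction of vertices of $A(v)\cap L$ that are not light. ∎

*The second stage.* From here to the end of Lemma 9 the set $Z$ is fixed, and all probabilities refer to the second stage only. Time $s$ runs from $0$ to $s^*=a-1/a$.

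For $v\in Z$ put $s_v=a-4/\varphi_v$ and $\pi_v=e^{4-a\varphi_v}$. Then $0\le s_v<s^*$ and $e^{-a}\le\pi_v\le1$. Define

$$m_v(s)=1,\qquad h_v(s)=\varphi_v\qquad\text{for }s<s_v,$$

$$m_v(s)=\frac4{\varphi_v(a-s)},\qquad h_v(s)=\frac2{a-s}=\frac{\varphi_vm_v(s)}2\qquad\text{for }s\ge s_v,$$

and let $q_v(s)=\exp(-\int_0^sh_v)$. Direct calculation gives

$$1\le m_v\le a^2,\qquad q_v=\frac{\pi_v}{m_v^2}\ \text{ for }s\ge s_v,\qquad q_v(s^*)\le\frac{\pi_v}{a^2}.\tag{5}$$

For a light vertex $b$ we have

$$|Z_b|\le e^a\Lambda_b\le ae^a,\qquad\sum_{u\in Z_b}\pi_u=e^4\Lambda_b\le a.\tag{6}$$

At time $0$ all vertices of $Z$ are *alive*. Let $I_v=I_v(s)$ be the indicator that $v$ is alive just before time $s$, and put

$$M_v=\frac{1+(m_v-1)I_v}{1+(m_v-1)q_v}.$$

For $b\in L$ and $v\in Z$ define

$$W_b=\begin{cases}\min\big\{\prod_{u\in Z_b}M_u,\ a^2e^{4a}\big\}&\text{if }b\text{ is light},\\ 1&\text{otherwise},\end{cases}\qquad R_v=\frac1\delta\sum_{b\in A(v)\cap L}W_b.$$

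Note that $R_v>0$. Two sets $F$ and $F'$, initially empty, grow by the following rules.

- Each $b\in L$ *fires* at rate $W_b/\delta$. When it fires, it is put into $F$, and each living $v\in Z_b$ dies independently with probability $\min\{1,h_v/R_v\}$.
- Each living $v$ also dies *spontaneously* at rate $\max\{0,h_v-R_v\}$, and is then put into $F'$.
- At time $s^*$ all living vertices are put into $F'$.

This is a Markov process on a finite state space with bounded rates. The set $F\cup F'$ dominates $Z$.

Whatever the state, a living vertex $v$ dies at total rate exactly $h_v(s)$. So it is alive at time $s$ with probability $q_v(s)$. Two given vertices can die simultaneously only when a common neighbour fires, which happens at rate at most

$$\frac{\lambda a^2e^{4a}}\delta\le a^2e^{-21a}.\tag{7}$$

Let $E_0$ denote expectation in the comparison process in which the vertices $v\in Z$ die independently at the rates $h_v(s)$.

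**Lemma 8.** *Let $S\subseteq Z$ and $s\le s^*$. Let $f$ be a function, with values in $[0,1]$, of the set of vertices of $S$ alive at time $s$. Then $|E(f)-E_0(f)|\le|S|^2e^{-20a}$.*

**Proof.** For $r\le s$ and $J\subseteq S$, let $g_r(J)$ be the expectation of $f$ in the comparison process, started at time $r$ with living set $J$. Then $0\le g_r\le1$. Apart from finitely many $r$,

$$\frac{\partial}{\partial r}g_r(J)=-\sum_{u\in J}h_u(r)\big(g_r(J\setminus\{u\})-g_r(J)\big).$$

In the actual process let $J=J_r$ be the living part of $S$ at time $r$. For nonempty $K\subseteq J$, let $\nu(K)$ be the current rate of transitions in which the vertices of $J$ that die are exactly those of $K$. We have $\sum_{K\ni u}\nu(K)=h_u(r)$ for $u\in J$. Therefore

$$\frac d{dr}E(g_r(J_r))=E\left(\sum_K\nu(K)\Big[g_r(J\setminus K)-g_r(J)-\sum_{u\in K}\big(g_r(J\setminus\{u\})-g_r(J)\big)\Big]\right).$$

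The square bracket vanishes if $|K|=1$. Otherwise its absolute value is at most $1+|K|\le3\binom{|K|}2$. By (7),

$$\sum_K\nu(K)\binom{|K|}2\le\binom{|S|}2a^2e^{-21a}.$$

Integrating over $[0,s]$ gives $|E(f)-E_0(f)|\le\frac32|S|^2a^3e^{-21a}\le|S|^2e^{-20a}$. ∎

**Lemma 9.** *For $b\in L$ we have $P(b\in F)\le(a+1)/\delta$. For $v\in Z$ we have $P(v\in F')\le2\pi_v$, and $P(v\in F')\le2\pi_v/a^2$ if $v$ is not crowded.*

**Proof.** In the comparison process the variables $M_u$ at a given time are independent. By (5) they satisfy

$$E_0(M_u)=1,\qquad E_0(M_u^2)\le1+(m_u-1)^2q_u\le1+\pi_u.\tag{8}$$

So $E_0(W_b)\le1$. If $b$ is light, Lemma 8 and (6) give

$$E(W_b)\le1+a^2e^{4a}\cdot a^2e^{2a}\cdot e^{-20a}\le1+\frac1a.$$

The same bound is trivial if $b$ is not light. Thus the expected number of firings of $b$ is at most $(a+1)/\delta$, which proves the first assertion.

Now fix $v\in Z$ and a time $s$. Let $B$ be the set of light vertices in $A(v)\cap L$, and put

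$$\Pi_b=\prod_{u\in Z_b\setminus\{v\}}M_u,\qquad U_b=\min\{\Pi_b,e^{4a}\},\qquad\Theta=\frac1\delta\sum_{b\in B}(U_b-1).$$

We first show that $\Theta$ is small. By (6) and (8),

$$0\le1-E_0(U_b)\le e^{-4a}E_0(\Pi_b^2)\le e^{-3a}.$$

Consider the products $(U_b-1)(U_c-1)$ for $b,c\in B$. Each has absolute value at most $e^{8a}$.

If $Z_b\cap Z_c\ne\{v\}$, then $c\in A(u)\cap A(v)$ for some $u\in Z_b\setminus\{v\}$. For given $b$ there are at most $\lambda ae^a$ such $c$.

If $Z_b\cap Z_c=\{v\}$, then $U_b$ and $U_c$ are independent in the comparison process. Lemma 8, applied with $|S|\le2ae^a$ after rescaling, gives

$$E\big((U_b-1)(U_c-1)\big)\le e^{-6a}+2e^{8a}\cdot4a^2e^{2a}\cdot e^{-20a}.$$

Since $|B|\le\delta$ and $\lambda/\delta\le e^{-25a}$, we obtain

$$E(\Theta^2)\le ae^{-16a}+e^{-6a}+8a^2e^{-10a},\qquad\text{and so}\qquad E(|\Theta|)\le2e^{-3a}.\tag{9}$$

Suppose that $v$ is alive. Then $1\le M_v\le a^2$, so $W_b\ge M_vU_b$ for $b\in B$. It follows that

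$$R_v\ge\Big(\varphi_v-\frac{|B|}\delta+M_v\frac{|B|}\delta\Big)-a^2|\Theta|.$$

If $s<s_v$, the term in parentheses equals $\varphi_v=h_v$. If $s\ge s_v$, then $(m_v-1)q_v\le\frac14$ by (5), and hence $M_v\ge\frac45m_v$. If in addition $v$ is not crowded, the term in parentheses is at least $\frac45m_v\cdot\frac34\varphi_v\ge h_v$.

In both cases the rate of spontaneous death is at most $a^2|\Theta|$. By (9), the probability of a spontaneous death at a time covered by these cases is at most

$$2a^3e^{-3a}\le\frac{\pi_v}{a^2}.$$

If $v$ is not crowded, the only other way to enter $F'$ is to be alive at time $s^*$. By (5) this has probability at most $\pi_v/a^2$. If $v$ is crowded, every other way requires $v$ to be alive at time $s_v$, which has probability $\pi_v$. ∎

We now combine the two stages.

**Algorithm**

**INPUT:** $G$, $\delta$ and $\lambda$ as in Theorem 1, with $a$ large

**OUTPUT:** a dominating set $D$

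(i) Sample $X$ and determine $Y$, $Y'$ and $Z$.

(ii) Run the second stage on $Z$ to obtain $F$ and $F'$.

(iii) $D:=X\cup Y\cup Y'\cup F\cup F'$.

**END**

We bound $P(v\in D)$ in each of the three classes. If $v\in H$, then $x(N(v))\ge2(T-2a)\ge\frac32\ln\delta$, so

$$P(v\in D)\le\frac T\delta+\delta^{-3/2}.$$

If $v\in L_0$, then (3) and Lemma 9 give

$$P(v\in D)\le\frac{(T-2a)+e^\eta a+(a+1)}\delta\le\frac{T+2}\delta.$$

If $v\in L_1$, then Lemmas 6, 7 and 9 give $P(v\in F')=O(\pi_vz_v/a)$. Since $\pi_vz_v=e^4\kappa a/\delta$,

$$P(v\in D)\le\frac{(T-a)+(a+1)+O(1)}\delta.$$

In every case $P(v\in D)\le(T+O(1))/\delta$, as required.

For the running time we count arithmetic operations, evaluations of $\exp$ and $\ln$, and draws of uniform random numbers. Step (i) and the determination of the light vertices take $O(e(G))$ operations.

To simulate step (ii), propose a firing of each $b\in L$ at the constant rate $a^2e^{4a}/\delta$, and a spontaneous death of each $v\in Z$ at the constant rate $2a\ge h_v$. Accept a proposal with probability equal to the true rate divided by the proposed rate. By Lemma 6, $E(|Z|)=O(ae^an/\delta)$. So the expected number of proposals is $O(a^3e^{4a}n/\delta)$.

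A proposal requires at most one number $W_b$ and at most $2\delta$ of the numbers $R_v$. By (6), each of these costs $O(\delta ae^a)$ operations. The expected total is $O(a^4e^{5a}\delta n)=O(\delta^2n)$. This proves Theorem 1. ∎

**Proof of Theorem 2.** Let $k$ be large in terms of $\delta$ and $g$. Write $[k]=\{1,\dots,k\}$ and $m=\delta^2k$. Choose $m$ sequences from $[k]^\delta$ uniformly and independently, and join each sequence to its entries. This gives a bipartite multigraph.

Let $S\subseteq[k]$ and $|S|=xk$. By Hoeffding's inequality, the probability that fewer than $((1-x)^\delta-1/\delta)m$ sequences avoid $S$ is at most $e^{-2m/\delta^2}=e^{-2k}$. There are only $2^k$ sets $S$.

The expected number of cycles of length $2j$ is at most $(m\delta^2/k)^j=\delta^{4j}$, where a double edge counts as a cycle of length two. Hence for large $k$ some outcome has the stated number of avoiding sequences for every $S$ and has at most $k$ cycles of length at most $2g$.

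Delete one sequence from each of these cycles. Then, as long as some element of $[k]$ has degree less than $\delta$, delete it together with all sequences containing it. In total at most $k+\delta k\le2m/\delta$ sequences are deleted. What remains is a nonempty simple bipartite graph $G$ of minimum degree $\delta$ and girth at least $g$.

Let $D$ be a random dominating set of $G$ that attains $\rho=\rho(G)$, and let $x=|D\cap[k]|/k$. Every remaining sequence that avoids $D\cap[k]$ belongs to $D$. So $D$ contains at least $((1-x)^\delta-3/\delta)m$ sequences. Since $E(x)\le\rho$, Jensen's inequality gives

$$\rho\ge(1-\rho)^\delta-\frac3\delta.$$

If $\rho\le(\ln\delta-\ln\ln\delta)/\delta$, the right-hand side is at least $(\ln\delta-4)/\delta$ for large $\delta$. This is a contradiction once $\ln\ln\delta>4$. ∎

**Proof of Theorem 3.** In the graphs of Theorem 2, a vertex of degree $\delta$ may spend its whole budget on dominating itself. We prevent this in two steps. First, new vertices, called guards, claim almost all of that budget. Second, each vertex of degree $\delta$ is replaced by two twins. An undominated pair must then enter the dominating set together, although the guards profit from only one of the two.

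Let $\delta$ be large, and put

$$t=\ln\delta,\qquad\ell=10\ln t,\qquad r=\lceil\delta/2\rceil,\qquad u=\lceil t^2\rceil,$$

$$k=ru,\qquad\tau=\lfloor u(t-\ell)\rfloor,\qquad m=\lceil5u\delta t^{-8}\rceil.$$

The guards come from the random hypergraph argument of [1].

**Lemma 10.** *There are $r$-subsets $e_1,\dots,e_m$ of $[k]$ such that every set meeting all of them has more than $\tau$ elements.*

**Proof.** Choose the $e_j$ uniformly and independently. Since $\tau\le r$, a given $e_j$ misses a given $\tau$-set with probability

$$\prod_{i=0}^{\tau-1}\Big(1-\frac r{k-i}\Big)\ge\Big(1-\frac1{u-1}\Big)^\tau\ge e^{-\tau/(u-2)}\ge\frac12e^{\ell-t}=\frac{t^{10}}{2\delta}.$$

Since $\ln k\le2t$, the probability that some $\tau$-set meets every $e_j$ is at most

$$k^\tau\exp\Big(-\frac{mt^{10}}{2\delta}\Big)\le\exp\Big(2ut^2-\frac52ut^2\Big)<1.\qquad∎$$

Start with an independent set $H$ of $\delta^3$ vertices. For every sequence $(A_1,\dots,A_k)$ of $\delta$-subsets of $H$, add a *gadget* consisting of the following new vertices:

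- for each $i\in[k]$, two *twins* $i'$ and $i''$, both joined to all vertices of $A_i$;
- for each $j\in[m]$, a *guard* $c_j$, joined to $i'$ and $i''$ for all $i\in e_j$.

The resulting graph $G$ is bipartite, with the twins as one class, and its minimum degree is at least $\delta$.

First fix a dominating set $D$. Let $x=|D\cap H|/|H|$. Let $p$ be the fraction of the $\delta$-subsets of $H$ that miss $D$, and let $p'=\min\{p,t^2/\delta\}$.

Choose a gadget uniformly at random, so that $A_1,\dots,A_k$ are independent. Form $I\subseteq[k]$ by keeping each $i$ with $A_i\cap D=\emptyset$ independently with probability $p'/p$. If $p=0$, let $I=\emptyset$. Then $I$ contains each element of $[k]$ independently with probability $p'$. Since $rp'\le t^2$,

$$P(|I\cap e_j|>3t^2)\le3^{-3t^2}E\big(3^{|I\cap e_j|}\big)\le(e^2/27)^{t^2}\le e^{-t^2}.\tag{10}$$

Let $\alpha$ and $\beta$ be the numbers of twins and of guards of this gadget that lie in $D$. Let $J$ be the set of all $i$ with $i'\in D$ or $i''\in D$. If $c_j\notin D$, then $e_j$ meets $J$. Lemma 10 therefore gives

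$$\alpha+\beta\ge|J|+\beta\ge\tau.$$

If $i\in I$ lies in no $e_j$ with $c_j\in D$, then $i'$ and $i''$ have no neighbour in $D$, so both belong to $D$. Hence, whenever $|I\cap e_j|\le3t^2$ for all $j$, we have $\alpha\ge|J|+|I|-3t^2\beta$, and therefore

$$\alpha+4t^2\beta\ge\tau+|I|.$$

Let $\bar\alpha$ and $\bar\beta$ be the averages of $\alpha$ and $\beta$ over all gadgets. By (10),

$$\bar\alpha+4t^2\bar\beta\ge\tau+kp'-kme^{-t^2}\ge u(t-\ell)+kp'-2.\tag{11}$$

We also claim that

$$\delta x\ge t-\ln\ell-\frac{\delta p'}\ell.\tag{12}$$

This is clear if $\delta x\ge t$. It is also clear if $p'=t^2/\delta$, because the right-hand side is then negative. In the remaining case,

$$p'=p\ge(1-x-\delta^{-2})^\delta\ge e^{-\delta x-1}.$$

So $\delta x\ge t-\ln\ell-\ln(\delta p'/\ell)-1$, and (12) follows from $\ln y\le y-1$.

Finally let $D$ be a random dominating set that attains $\rho=\rho(G)$. We may assume $\rho\le t/\delta$, since otherwise there is nothing to prove. Then

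$$E(\bar\alpha)\le2k\rho\le ut+1,\qquad4t^2E(\bar\beta)\le4t^2m\rho\le1.$$

Taking expectations in (11) gives $kE(p')\le u\ell+4$. Since $k\ge u\delta/2$, this implies $\delta E(p')\le3\ell$. Taking expectations in (12), we conclude that

$$\delta\rho\ge\delta E(x)\ge t-\ln\ell-3\ge\ln\delta-\ln\ln\ln\delta-6.\qquad∎$$
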